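# Quadratization of linearly coupled dynamical systems with shared variables: upper and lower bounds on the cost per node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-discretized PDEs and network models consist of many nodes that carry the same nonlinearity. Bychkov, Issan, Pogudin and Kramer quadratize such systems by repeating fixed lists of new variables over the nodes and the coupled pairs of nodes. For $\nu$ dependent variables and degree $d$, their general dimension-agnostic construction uses on the order of $d^\nu$ new variables per node. We show that far fewer suffice when the nodes share polynomial new variables. For fixed $\nu$, every autonomous linearly coupled system with $n\ge d^\nu$ nodes has a quadratization with $d^{o(1)}$ new variables per node, whatever the coupling matrices. For $\nu=1$, $O(\log^2 d)$ per node suffice. In contrast, a dimension-agnostic quadratization of a generic family needs $\Omega(d^{\nu/3})$ per node. We also limit the possible gain: for $\nu=1$, a generic reaction term and coupling terms of degree at most $d/2$, every quadratization needs $\Omega(\log d/\log\log d)$ new variables per node. Finally, for scalar reaction–diffusion systems with $n\ge d$ nodes and one additive input acting on every node, $2^{O(\sqrt{\log d})}$ new variables per node suffice if the derivative of the input may be used, and $\Omega(\sqrt d)$ are necessary if it may not.

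## 1. Introduction

Many methods for nonlinear differential equations work best when the right-hand side is quadratic. Examples include model reduction [8, 13] and the design of bimolecular reaction networks [9]. Every polynomial system can be brought to this form by adding new variables [7]. Such a list of variables is a *quadratization*, and its length is its *order*.

Minimizing the order over monomial new variables is NP-hard [9], but can be done in practice for small systems [6]. General polynomials can do much better on special equations such as $\dot x=(x+1)^k$ [1]. Their systematic use is listed as an open problem in the survey [12].

Large models usually have a repetitive structure. Bychkov, Issan, Pogudin and Kramer [5] formalized it through *linearly coupled families*. They proved that each family has a *dimension-agnostic* quadratization, which is a single rule valid for any number of nodes and any coupling matrices. They point out that the result need not be optimal for a given member of the family [5, Sections 5.3 and 5.5]. The later method of [16] quadratizes a PDE before discretization and also produces a fixed list of local variables. This leaves three questions.

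1. How much is lost by repeating the same new variables at every node?
2. How many new variables per node are unavoidable?
3. How does the answer depend on the regularity of the inputs?

This paper makes three contributions.

First, we show that a large system can be much cheaper per node than a single node. For a fixed number $\nu$ of dependent variables, every autonomous linearly coupled system with $n$ nodes and degree $d$ has a quadratization of order

$$(n+d^\nu)\,2^{O(\sqrt{\log d\,\log\log d})}$$

(Theorem 4.5). For $\nu=1$ we obtain $O((n+d)\log^2 d)$ (Corollary 4.3). A dimension-agnostic quadratization of a generic family needs $\Omega(nd^{\nu/3})$ new variables (Proposition 5.1).

Second, we prove a lower bound of $\Omega(n\log d/\log\log d)$ for all quadratizations. It holds for a generic scalar reaction term, and for an explicit one, under any coupling of degree at most $d/2$ (Theorem 5.3). So for $\nu=1$ and $n\ge d$, the worst-case cost per node lies between $\log d/\log\log d$ and $\log^2d$, up to constant factors.

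Third, we separate the two notions of quadratization with inputs introduced in [5], on systems where both exist. For scalar reaction–diffusion systems with $n\ge d$ and an additive input acting on every node, the cost per node is $d^{o(1)}$ if the input may be differentiated once, and $\Omega(\sqrt d)$ otherwise (Theorems 4.2 and 5.5).

The first result is an analogue of Uhlig's mass production of Boolean functions [20]. It rests on the fact that a polynomial is cheaper to evaluate at many points together than at each separately [3]. A fast evaluation scheme is not yet a quadratization, because all its intermediate quantities must satisfy quadratic differential equations too. The main step is to arrange this while keeping the number of variables linear in the size of the scheme. For this we differentiate the equations repeatedly, a device used with spatial derivatives in [16, Theorem 1]. Our lower bounds adapt parameter counting [17] and the dimension argument of Shoup and Smolensky [18].

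Section 2 fixes notation and recalls the results of [5]. Section 3 converts circuits into quadratizations, and Section 4 applies this to coupled systems. Section 5 proves the lower bounds. Section 6 treats two classes of models, and Section 7 concludes.

## 2. Notation and background

We first express quadratization in terms of vector spaces and then recall linearly coupled families.

### 2.1. Notation and definitions

Logarithms are binary, and $d\ge4$ throughout. A property is *generic* if it holds outside a proper algebraic subset of the coefficient space. For a vector space $V$ of functions containing $1$, we write $V^k$ for the span of all products of $k$ elements of $V$.

We consider polynomial systems with states $\mathbf x=[x_1,\dots,x_N]^\top$ and $r\ge0$ inputs,

$$\dot{\mathbf x}=\mathbf g_0(\mathbf x)+\sum_{j=1}^r\mathbf g_j(\mathbf x)u_j,\tag{2.1}$$

and the derivations $L_j=\mathbf g_j^\top\,\partial/\partial\mathbf x$ for $0\le j\le r$.

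**Definition 2.1** (Quadratization [5, Definitions 2.1, 3.1 and 3.4]). A vector $\mathbf w\in\mathbb C[\mathbf x,\mathbf u]^\ell$ is a *quadratization of order $\ell$* if $\dot{\mathbf x}$ and $\dot{\mathbf w}$, computed along (2.1), can be written as polynomials of degree at most two in $\mathbf x,\mathbf w,\mathbf u,\dot{\mathbf u}$. It is *input-free* if $\mathbf w\in\mathbb C[\mathbf x]^\ell$ and $\dot{\mathbf u}$ is not used. It is *monomial* if its entries are monomials.

We call a finite-dimensional space $V\subset\mathbb C[\mathbf x]$ *closed* if it contains $1,x_1,\dots,x_N$ and $L_jV\subset V^2$ for all $j$. The Leibniz rule then gives $L_jV^k\subset V^{k+1}$. For $r=0$, a vector $\mathbf w$ is a quadratization exactly when $1,\mathbf x,\mathbf w$ span a closed space.

**Lemma 2.2.** *If there is a closed space of dimension $N+1+\ell$, then (2.1) has a quadratization of order at most $\ell+r(N+\ell)$.*

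*Proof.* Let $1,\mathbf x,\mathbf w$ be a basis of the closed space $V$. Take as new variables the entries of $\mathbf w$, $u_j\mathbf x$ and $u_j\mathbf w$. Put $V'=V+\sum_ju_jV$. For $v\in V$ we have $\dot v=L_0v+\sum_ju_jL_jv\in VV'$. The derivative of $u_jv$ is $\dot u_jv+u_j\dot v$, which lies in $\dot u_jV+(V')^2$. ∎

### 2.2. Linearly coupled families

A *linearly coupled family* of degree at most $d$ [5, Definition 4.2] is given by vectors $\mathbf p_0,\dots,\mathbf p_\nu$, each consisting of $\nu$ polynomials of degree at most $d$ in $\nu$ variables. For a number $n$ of nodes and matrices $\mathbf D_1,\dots,\mathbf D_\nu\in\mathbb C^{n\times n}$, the corresponding member is

$$\dot{\mathbf x}_i=\mathbf p_0(\mathbf x_i)+\sum_{j=1}^\nu\mathbf p_j(\mathbf x_i)\,(\mathbf D_j\mathbf x_{*,j})_i,\qquad 1\le i\le n.\tag{2.2}$$

Here $\mathbf x_i$ lists the $\nu$ states of node $i$, and $\mathbf x_{*,j}$ lists the $j$th states of all nodes.

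A *dimension-agnostic quadratization* [5, Definition 4.4] consists of two lists of polynomials, which we call templates. The *node templates* are evaluated at every node, and the *pair templates* at every ordered pair of distinct coupled nodes. The result must be a quadratization for every $n$ and all matrices.

**Theorem 2.3** ([5, Theorem 4.6]). *Every linearly coupled family of degree at most $d$ has a monomial dimension-agnostic quadratization with at most $\binom{\nu+d}{d}$ node templates and $\nu\binom{\nu+d}{d}$ pair templates.*

## 3. From circuits to quadratizations

We describe a model of computation, record a chain rule, and then combine them to construct closed spaces.

### 3.1. Circuits

Linear combinations do not enlarge a vector space, so the model does not charge for them.

**Definition 3.1** (Circuit). A *circuit of degree $b\ge2$* is a finite sequence of *gates* $\gamma=\varphi(a)$. Here $\varphi$ is a univariate complex polynomial of degree at most $b$, and $a$ is a linear combination of $1,x_1,\dots,x_N$ and earlier gates.

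The constant and the states have depth zero. The *depth* of a gate is one more than the largest depth used in its argument. The *size* of a circuit is its number of gates, and its depth is the largest depth of a gate. The circuit *computes* all linear combinations of $1$, the states and its gates.

We often handle polynomials in auxiliary variables whose coefficients have been computed. Suppose that the product of two such polynomials is supported on a known set of $M$ monomials. We can evaluate the factors at $M$ suitable points, multiply the values using $4ac=(a+c)^2-(a-c)^2$, and interpolate. This costs $2M$ gates and one unit of depth. Likewise, if $\deg\varphi\le b$ and $\varphi(A)$ is supported on $M$ monomials, then $\varphi(A)$ costs $M$ gates and one unit of depth.

**Example 3.2.** Let $\gamma_1=a^2$ and $\gamma_2=\gamma_1^2$. The expression $\dot\gamma_2=2\gamma_1\dot\gamma_1$ is quadratic once $\dot\gamma_1$ is a variable. In turn, $\ddot\gamma_1=2\dot a^2+2a\ddot a$ is quadratic once $\dot a$ and $\ddot a$ are variables. Thus each layer of a circuit asks for one more derivative of the states. We will end this process by letting the circuit compute a high derivative of the nonlinearity.

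### 3.2. A chain rule

For a word $\omega=\omega_1\cdots\omega_k$ over $\{0,\dots,r\}$, put $|\omega|=k$ and $L_\omega=L_{\omega_1}\cdots L_{\omega_k}$. For a set $I$ of positions, $\omega_I$ is the corresponding subword and $I^c$ is the complement of $I$.

Given $\mathbf y\in\mathbb C[\mathbf x]^\nu$, define the Bell polynomials $B_{\omega,\alpha}=B_{\omega,\alpha}(\mathbf y)$ for $\alpha\in\mathbb Z_{\ge0}^\nu$ by

$$\sum_\alpha B_{\omega,\alpha}\,\theta^\alpha=\sum_\pi\prod_{I\in\pi}\Big(\sum_{l=1}^\nu\theta_l\,L_{\omega_I}y_l\Big).$$

Here $\theta_1,\dots,\theta_\nu$ are formal variables and $\pi$ runs over the set partitions of the positions of $\omega$. The empty word gives $1$. We set $B_{\omega,\alpha}=0$ if $\alpha$ has a negative entry.

Let $\mathbf e_l$ be the $l$th unit vector. Then $B_{\omega,\mathbf e_l}=L_\omega y_l$ for nonempty $\omega$, and

$$L_jB_{\omega,\alpha}=B_{j\omega,\alpha}-\sum_l(L_jy_l)\,B_{\omega,\alpha-\mathbf e_l},\tag{3.1}$$

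$$B_{\omega,\alpha}=\sum_{I\ni1}\sum_l(L_{\omega_I}y_l)\,B_{\omega_{I^c},\alpha-\mathbf e_l}\qquad(|\omega|\ge1),\tag{3.2}$$

$$L_\omega f(\mathbf y)=\sum_{|\alpha|\le|\omega|}B_{\omega,\alpha}\,(\partial^\alpha f)(\mathbf y)\tag{3.3}$$

for every polynomial $f$. Identity (3.1) holds because a new first position either joins an existing block or forms its own. Identity (3.2) splits off the block containing the first position. Identity (3.3) is Faà di Bruno's formula and follows from (3.1) by induction.

**Lemma 3.3.** *Let $k,c\ge1$. Suppose that a space $V$ contains $B_{\omega,\alpha}(\mathbf y)$ for all $|\omega|\le k$ and $|\alpha|\le c$. Suppose also that $L_\omega y_l\in V^2$ for all $l$ and all $|\omega|=k+1$. Then every $L_j$ maps these Bell polynomials into $V^2$.*

*Proof.* The space $V$ contains $1$ and all $L_\omega y_l$ with $1\le|\omega|\le k$. By (3.1), it suffices to show that $B_{j\omega,\alpha}\in V^2$. This is clear if $|\omega|<k$.

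If $|\omega|=k$, apply (3.2) to $j\omega$. The terms in which $I$ is a proper subset are products of two elements of $V$. The remaining terms are constant multiples of $L_{j\omega}y_l\in V^2$. ∎

### 3.3. Construction of a closed space

We assume that every entry of $\mathbf g_0,\dots,\mathbf g_r$ is a linear combination of $1,x_1,\dots,x_N$ and $K$ *nonlinear terms*

$$z_\kappa\,f_\kappa(\mathbf y_\kappa),\qquad1\le\kappa\le K.\tag{3.4}$$

Here $f_\kappa$ is a polynomial in $\nu$ variables, while $z_\kappa$ and the entries of $\mathbf y_\kappa$ are affine functions of $\mathbf x$. System (2.2) has this form with $K=\nu(\nu+1)n$ and at most $\nu(\nu+1)$ distinct polynomials $f_\kappa$. Each $z_\kappa$ is either $1$ or some $(\mathbf D_j\mathbf x_{*,j})_i$.

**Proposition 3.4.** *Let $h\ge1$, and let $W$ be the number of words of length at most $h$. Suppose that a circuit of degree $b$, size $S$ and depth at most $h$ computes*

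$$(\partial^\alpha f_\kappa)(\mathbf y_\kappa)\quad\text{and}\quad z_\kappa\,(\partial^\alpha f_\kappa)(\mathbf y_\kappa)\qquad\text{for all $\kappa$ and all }|\alpha|=h+1.$$

*Then there is a closed space of dimension at most $N+1+5W\big(K(h+1)^\nu+bS\big)$.*

*Proof.* Let $V$ be spanned by $1$, the states, and the following polynomials. For each nonlinear term $zf(\mathbf y)$, take

- (a) $L_\omega f(\mathbf y)$ and $L_\omega(zf(\mathbf y))$ for $|\omega|\le h-1$;
- (b) $B_{\omega,\alpha}(\mathbf y)$ for $|\omega|\le h$ and $|\alpha|\le h$;
- (c) $(\partial^\alpha f)(\mathbf y)$ and $z(\partial^\alpha f)(\mathbf y)$ for $|\alpha|\le h$.

For each gate $\gamma=\varphi(a)$ of depth $\tau$, take

- (d) $L_\omega\gamma$ for $|\omega|\le h-\tau$;
- (e) $B_{\omega,\alpha}(a)$ for $|\omega|\le h-\tau+1$ and $0\le\alpha\le b$;
- (f) $a,a^2,\dots,a^b$.

Counting these gives the stated dimension bound. We check that each $L_j$ maps each generator into $V^2$.

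*The states and types (a), (b).* By induction on $|\omega|$,

$$L_\omega x_i\in\operatorname{span}\big\{1,\ x_1,\dots,x_N,\ L_{\omega'}(z_\kappa f_\kappa(\mathbf y_\kappa)):\ |\omega'|<|\omega|,\ 1\le\kappa\le K\big\}.\tag{3.5}$$

Hence $L_\omega$ maps affine functions into $V$ whenever $|\omega|\le h$.

Let $|\omega|=h$. By (3.3), $L_\omega f(\mathbf y)\in V^2$. The Leibniz rule gives

$$L_\omega(zf(\mathbf y))=\sum_{|\alpha|\le h}B_{\omega,\alpha}(\mathbf y)\cdot z(\partial^\alpha f)(\mathbf y)+\sum_{I\ne\varnothing}(L_{\omega_I}z)\cdot L_{\omega_{I^c}}f(\mathbf y)\in V^2.$$

This settles type (a). Together with (3.5), it shows that

$$L_\omega x_i\in V^2\qquad\text{for }|\omega|\le h+1.\tag{3.6}$$

Lemma 3.3 with $k=c=h$ now settles type (b).

*Types (d), (e), (f).* Let $\gamma=\varphi(a)$ have depth $\tau$. Each $\varphi^{(\alpha)}(a)$ lies in $V$ by (f), and it vanishes for $\alpha>b$. So (3.3) and (e) give

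$$L_\omega\gamma\in V^2\qquad\text{for }|\omega|\le h-\tau+1,\tag{3.7}$$

which settles type (d).

The argument $a$ is a combination of $1$, the states, and gates of depth at most $\tau-1$. By (3.6) and (3.7), $L_\omega a\in V^2$ for $|\omega|\le h-\tau+2$. Lemma 3.3 with $k=h-\tau+1\ge1$ and $c=b$ settles type (e). For type (f), we have $L_ja^i=ia^{i-1}L_ja$, and $L_ja=B_{j,1}(a)\in V$.

*Type (c).* All gates belong to $V$ by (d). The hypothesis on the circuit therefore shows that $V$ also contains the polynomials in (c) with $|\alpha|=h+1$. For $|\alpha|\le h$ we obtain

$$L_j\big(z(\partial^\alpha f)(\mathbf y)\big)=(L_jz)\cdot(\partial^\alpha f)(\mathbf y)+\sum_l(L_jy_l)\cdot z(\partial^{\alpha+\mathbf e_l}f)(\mathbf y)\in V^2.$$

The same computation applies with $1$ in place of $z$. ∎

## 4. Quadratizations with shared variables

To apply Proposition 3.4, we need small, shallow circuits that evaluate one polynomial at many points. Lemmas 4.1 and 4.4 provide them. They are auxiliary and we claim no priority for them. We include proofs because we need circuits without division and with explicit depth bounds.

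### 4.1. Univariate nonlinearities

The next lemma is a $b$-ary version of the remainder tree of [3], in the form given in [2, 4].

**Lemma 4.1.** *Let $b\ge2$, and let $k$ be the least integer with $b^k>d$. Let $f$ be a univariate polynomial of degree at most $d$, and let $y_1,\dots,y_K$ be affine functions. Then $f(y_1),\dots,f(y_K)$ are computed by a circuit of degree $b$, depth at most $5k$ and size $O(b^4k(K+d))$.*

*Proof.* Put $\beta=b^k\le bd$. Split the points into blocks of size $\beta$, padding the last block with zeros. It suffices to treat one block with $O(b^3k\beta)$ gates.

By Newton's identities, a product $c_1\cdots c_b$ is the coefficient of $\zeta^b$ in $\sum_{i=0}^bA^i/i!$, where

$$A=\sum_{j=1}^b\frac{(-1)^{j-1}}{j}\,(c_1^j+\dots+c_b^j)\,\zeta^j.$$

Such a product therefore costs $O(b^2)$ gates and depth two. By interpolation, a product of at most $b$ univariate polynomials whose degrees sum to at most $M$ costs $O(b^2M)$ gates and depth two.

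Place the points of the block at the leaves of a complete $b$-ary tree of height $k$. Identify each vertex with its set $J$ of leaves, and put $P_J(\zeta)=\prod_{i\in J}(1-y_i\zeta)$. Moving upward, compute $P_J$ and the cofactors $P_J/P_{J'}$ for the children $J'$ of $J$. Each is a product of polynomials attached to children. This takes $O(b^3k\beta)$ gates and depth $2k$.

Write the polynomial at the root as $1-U$. Since $U(0)=0$,

$$\frac1{1-U}\equiv\prod_{j=0}^{k-1}\big(1+U^{b^j}+\dots+U^{(b-1)b^j}\big)\pmod{\zeta^\beta}.$$

Truncating after each operation, we compute this with $O(bk\beta)$ gates and additional depth at most $2k$.

For a vertex $J$, consider the Laurent series $A_J=f(1/\zeta)/P_J(\zeta)$. Call its coefficients of $\zeta^j$ with $-|J|<j\le0$ its *window*. Since $d<\beta$, the window at the root consists of linear combinations of the coefficients just computed.

For a child $J'$ we have $A_{J'}=A_J\cdot(P_J/P_{J'})$, and the cofactor has degree at most $|J|-|J'|$. So the window of $J'$ is obtained from that of $J$ by one polynomial multiplication with $O(|J|)$ gates. The whole descent takes $O(bk\beta)$ gates and depth $k$. The window at a leaf is the constant term of $f(1/\zeta)/(1-y_i\zeta)$, which is $f(y_i)$. ∎

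**Theorem 4.2.** *Suppose that (2.1) has $K$ nonlinear terms (3.4), with all $f_\kappa$ drawn from a list of $s$ univariate polynomials of degree at most $d$.*

1. *If $r=0$, there is a quadratization of order $O((K+sd)\log^2d)$, with an absolute constant.*
2. *If $r\ge1$, there is a quadratization of order at most $rN+(K+sd)\,2^{O(\sqrt{\log d})}$, with a constant depending only on $r$.*

*Proof.* Let $b,k$ be as in Lemma 4.1, and put $h=5k+1$. Apply that lemma to the $(h+1)$st derivative of each of the $s$ polynomials, and multiply the results by the corresponding $z_\kappa$. This gives a circuit as required in Proposition 3.4, with $S=O(b^4k(K+sd))$. We obtain a closed space of dimension

$$N+1+O\big(Wb^5k(K+sd)\big).$$

For $r=0$, choose $b=2$. Then $k=O(\log d)$ and $W=h+1=O(\log d)$.

For $r\ge1$, choose $b=\lceil2^{\sqrt{\log d}}\rceil$. Then $k\le1+\sqrt{\log d}$ and $W\le(r+1)^{h+1}$. Lemma 2.2 completes the proof in both cases. ∎

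Taking $K=2n$ and $s=2$ gives the following.

**Corollary 4.3.** *Every system (2.2) with $\nu=1$ has a quadratization of order $O((n+d)\log^2d)$. The constant is absolute, so it does not depend on the coupling matrix.*

### 4.2. Several dependent variables

For multivariate evaluation we use three known ideas. We lower the degree by inverse Kronecker substitution, as in [11]. We reduce modulo polynomials that vanish at the evaluation points, as in the algorithms with precomputation of [10, 14]. We expand in truncated power series around a convenient configuration, as in [19]. See [15] for recent bounds in the bivariate case.

**Lemma 4.4.** *For fixed $\nu$ there is an integer $E=2^{O(\sqrt{\log d\log\log d})}$, depending only on $\nu$ and $d$, with the following property. Let $f$ be a polynomial of degree at most $d$ in $\nu$ variables, and let $\mathbf y_1,\dots,\mathbf y_K$ be vectors of affine functions. Then $f(\mathbf y_1),\dots,f(\mathbf y_K)$ are computed by a circuit of degree two, depth at most $E$ and size at most $E(K+d^\nu)$.*

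*Proof.* Put $\beta=2^{\lceil\sqrt{\log d\log\log d}\rceil}$, and let $k$ be the least integer with $\beta^k>d$. Set $m=\nu k$ and $q=m\beta$. Writing exponents in base $\beta$ gives

$$f(\mathbf y)=F(\hat{\mathbf y}),\qquad F\in\mathbb C[X_1,\dots,X_m],\quad\deg F<q,$$

where $\hat{\mathbf y}$ lists the powers $y_l^{\beta^i}$ for $1\le l\le\nu$ and $0\le i<k$. These powers cost at most $\nu\log d$ squarings per point.

Let $\Gamma=\{\mathbf a\in\mathbb Z_{\ge0}^m:|\mathbf a|<q\}$. Then $(q/m)^m\le|\Gamma|\le q^m$. The polynomials $\prod_j\binom{X_j}{a_j}$, for $\mathbf a\in\Gamma$, form a basis of the polynomials of degree less than $q$. Their evaluation matrix on $\Gamma$ is unitriangular. Thus interpolation on $\Gamma$ in degree less than $q$ is a fixed linear map and costs no gates.

Split the points into blocks of size $|\Gamma|$, padding with zeros, and write one block as $(\hat{\mathbf y}_{\mathbf a})_{\mathbf a\in\Gamma}$. Put $\mathbf v_{\mathbf a}=\hat{\mathbf y}_{\mathbf a}-\mathbf a$. For a polynomial $g(\mathbf X,\varepsilon)$ with coefficients in $\mathbb C[\mathbf x]$, define

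$$\langle g\rangle_{\mathbf a}=g(\mathbf a+\varepsilon\mathbf v_{\mathbf a},\varepsilon).$$

Consider polynomials $G_j,U_j$, for $1\le j\le m$, such that $G_j-X_j^q$ and $U_j$ have degree less than $q$ in $\mathbf X$. Call them *$\mu$-accurate* if they have degree less than $\mu$ in $\varepsilon$ and

$$\langle G_j\rangle_{\mathbf a}\equiv0,\qquad\langle U_j\rangle_{\mathbf a}\equiv v_{\mathbf a,j}\pmod{\varepsilon^\mu}\qquad\text{for all }j,\mathbf a.$$

Interpolation on $\Gamma$ gives $1$-accurate polynomials.

*Evaluation with one extra order.* Suppose that $\mu$-accurate polynomials have been computed. Let $g$ be computed, with $\deg_{\mathbf X}g\le mq$ and $\deg_\varepsilon g<\mu$. We show how to compute all $\langle g\rangle_{\mathbf a}$ modulo $\varepsilon^{\mu+1}$.

Form $\partial_\varepsilon g+\sum_jU_j\,\partial_{X_j}g$, which has degree at most $(m+1)q$ in $\mathbf X$. Every monomial of degree greater than $mq$ is divisible by some $X_j^q$. A top homogeneous component of such a degree can therefore be written as $\sum_jH_jX_j^q$ by sorting its terms. Subtracting $\sum_jH_jG_j$ removes that component.

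Perform $q$ such rounds, truncating modulo $\varepsilon^\mu$ after every multiplication. The result $g_1$ satisfies the same degree bounds as $g$. By the chain rule and $\mu$-accuracy,

$$\langle g_1\rangle_{\mathbf a}\equiv\frac{\mathrm d}{\mathrm d\varepsilon}\langle g\rangle_{\mathbf a}\pmod{\varepsilon^\mu}.$$

Put $g_0=g$ and repeat the construction to obtain $g_2,\dots,g_\mu$. Differentiating a congruence loses one order, so induction gives

$$\langle g_i\rangle_{\mathbf a}\equiv\frac{\mathrm d^i}{\mathrm d\varepsilon^i}\langle g\rangle_{\mathbf a}\pmod{\varepsilon^{\mu+1-i}},\qquad0\le i\le\mu.$$

Hence, for $i\le\mu$, the coefficient of $\varepsilon^i$ in $\langle g\rangle_{\mathbf a}$ is $g_i(\mathbf a,0)/i!$. This is a linear combination of computed coefficients. The procedure uses at most $\mu m(q+1)$ polynomial multiplications.

*Raising the accuracy.* Apply the procedure to $G_j$ to find the coefficient of $\varepsilon^\mu$ in each $\langle G_j\rangle_{\mathbf a}$. Interpolate these values on $\Gamma$, multiply the interpolant by $\varepsilon^\mu$, and subtract the result from $G_j$. Do the same for $U_j$. The new polynomials are $(\mu+1)$-accurate.

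Once $\mu=q-1$, apply the procedure to $F$. Since $\langle F\rangle_{\mathbf a}$ has degree less than $q$ in $\varepsilon$, we obtain it exactly. Setting $\varepsilon=1$ gives $F(\hat{\mathbf y}_{\mathbf a})$.

*Cost.* A block requires $O(mq)$ calls of the procedure, hence $O(m^2q^3)$ polynomial multiplications. This also bounds the depth they add. Every product is supported on a known set of at most

$$2q\,\big((m+1)q+1\big)^m\le2q\,(m+1)^{2m}\,|\Gamma|$$

monomials. The number of points after padding is at most $K+|\Gamma|\le K+m^m\beta^\nu d^\nu$.

Finally, $m=O(\sqrt{\log d/\log\log d})$. So $\beta$, $q$ and $(m+1)^{2m}$ are all $2^{O(\sqrt{\log d\log\log d})}$, and the bounds follow. ∎

We can now treat every family covered by Theorem 2.3.

**Theorem 4.5.** *Every system (2.2) has a quadratization of order at most*

$$(n+d^\nu)\,2^{O(\sqrt{\log d\,\log\log d})},$$

*where the constant depends only on $\nu$. In particular, for fixed $\nu$ and $n\ge d^\nu$, it suffices to add $d^{o(1)}$ variables per node.*

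*Proof.* Let $E$ be as in Lemma 4.4, and put $h=E+1$. Each of the $\nu(\nu+1)$ polynomials defining the family has at most $(h+2)^\nu$ partial derivatives of order $h+1$. Evaluate each of them at all nodes by Lemma 4.4, and multiply by the factors $z_\kappa$.

The resulting circuit has degree two, depth at most $h$ and size $O(h^\nu E(n+d^\nu))$. Proposition 3.4, with $r=0$ and $W=h+1$, gives a quadratization of order $O(E^{\nu+2}(n+d^\nu))$. ∎

## 5. Lower bounds

We first show that templates and monomials cannot reach these orders. We then bound arbitrary quadratizations and input-free ones.

### 5.1. Dimension-agnostic and monomial quadratizations

The next argument counts parameters, as in [17]. It places no bound on the degrees of the new variables.

**Proposition 5.1.** *Put $M=\binom{d+\nu}{\nu}$ and $\ell_*=(2\nu M)^{1/3}-\nu-2$. For generic $\mathbf p_0$ of degree at most $d$, every quadratization of the single node $\dot{\mathbf x}=\mathbf p_0(\mathbf x)$ has order greater than $\ell_*$. Every dimension-agnostic quadratization of a family with this $\mathbf p_0$ introduces more than $n\ell_*$ variables on $n$ nodes.*

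*Proof.* Let $\mathbf x(t)$ be the power series solution with $\mathbf x(0)=0$. Let $\Theta$ be the square matrix of the first $M$ Taylor coefficients of the $M$ monomials of degree at most $d$ in $\mathbf x(t)$.

The determinant of $\Theta$ is a nonzero polynomial in the coefficients of $\mathbf p_0$. To see this, take $\dot x_l=(d+1)^{l-1}(1+x_l)$. The basis polynomials $\prod_l(1+x_l)^{\alpha_l}$, for $|\alpha|\le d$, then become exponentials with distinct rates. Their derivatives at zero form an invertible Vandermonde matrix.

If $\det\Theta\ne0$, compare Taylor coefficients in $\dot{\mathbf x}=\mathbf p_0(\mathbf x)$. Cramer's rule expresses $\mathbf p_0$ as a fixed rational function of the Taylor coefficients of $\mathbf x(t)$ up to order $M$.

Suppose that there is a quadratization of order $\ell$, and put $m=\nu+\ell$. These Taylor coefficients are polynomials in the coefficients of the quadratic system and in $\mathbf w(0)$. The number of such parameters is

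$$m\binom{m+2}{2}+\ell<\frac{(m+2)^3}{2}.$$

If $\ell\le\ell_*$, this is less than $\nu M$, the number of coefficients of $\mathbf p_0$. The corresponding vectors $\mathbf p_0$ therefore lie in a proper algebraic subset. Only finitely many $\ell$ occur, which proves the first claim.

For the second claim, take the member with $n=1$ and all $\mathbf D_j=0$. The node templates must quadratize it, so more than $\ell_*$ of them are linearly independent modulo affine functions. Their copies at distinct nodes remain independent modulo affine functions. ∎

**Remark 5.2.** The obstruction is not limited to the uncoupled member. Suppose that all rows of the matrices $\mathbf D_j$ sum to zero, as they do for periodic finite differences. Then the diagonal $\mathbf x_1=\dots=\mathbf x_n$ is invariant and carries the single-node dynamics. Restricting to it shows that any quadratization of this member obtained by substituting nodes into templates needs more than $\ell_*$ templates, however wide their stencils.

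Monomials are limited by the counting argument of [1]. Let $\mathbf p_0$ be generic and $\mathbf p_1,\dots,\mathbf p_\nu$ constant. The equations of node $i$ contain $M-\nu-1$ nonlinear monomials in $\mathbf x_i$. If $\ell_i$ new monomials depend only on $\mathbf x_i$, then $\binom{\ell_i+\nu+2}{2}\ge M-\nu-1$. For fixed $\nu$, every monomial quadratization thus has order $\Omega(nd^{\nu/2})$.

### 5.2. Arbitrary quadratizations

Parameter counting gives no bound per node for large $n$, because the number of coefficients of the lifted system grows with $n$. We use the growth of the spaces $V^k$ instead.

**Theorem 5.3.** *Let $T\ge3$ be an integer and let $d\ge2T^{4T}$. There is a Zariski-open set of univariate polynomials $p$ of degree at most $d$, containing*

$$p_*(X)=X^d+\sum_{a=0}^{T-1}X^{\,d-T^{4a}},$$

*with the following property. Consider any autonomous system of degree at most $d$ in $N\ge n$ states whose first $n$ equations are*

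$$\dot x_i=p(x_i)+c_i(\mathbf x),\qquad\deg c_i\le d/2.$$

*Then the order $\ell$ of every quadratization satisfies*

$$N+\ell\ge\frac{2T-7}{5}\,n.$$

*In particular, if $N=O(n)$ and $T$ is chosen maximal, then $\ell=\Omega(n\log d/\log\log d)$ as $d\to\infty$, uniformly in $n$ and the coupling.*

*Proof.* Let $\delta=p(X)\,\mathrm d/\mathrm dX$. For $\alpha\in\{0,\dots,T^2-1\}^T$, put

$$Q_\alpha=\prod_{j=1}^T(\delta^jX)^{\alpha_j}.$$

The sums $s_0=\sum_j\alpha_j$ and $s_1=\sum_jj\alpha_j$ satisfy

$$s_0<T^3,\qquad s_0+s_1\le(T^2-1)\,\frac{T(T+3)}2<T^4.$$

We can therefore fix a set $\Lambda$ of at least $T^{2T-7}$ indices that share the same $s_0$ and $s_1$. Put $k=s_0+s_1$ and $\Delta=s_0+(d-1)s_1$. Then $\deg Q_\alpha\le\Delta$ for $\alpha\in\Lambda$.

Call $p$ *good* if the $Q_\alpha$, for $\alpha\in\Lambda$, are linearly independent after all terms of degree at most $\Delta-d/2$ are deleted. This is a Zariski-open condition.

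*The polynomial $p_*$ is good.* Put $\mu_a=T^{4(a-1)}$ for $1\le a\le T$. In new variables $Y_1,\dots,Y_T$, let

$$\sigma=1+\sum_aY_a,\qquad\mathcal E=\sum_a\mu_aY_a\frac{\partial}{\partial Y_a},\qquad\lambda_i=\mathcal E^i\sigma.$$

Define $F_0=1$ and

$$F_{j+1}=\sigma\big((1+j(d-1))F_j-\mathcal EF_j\big).$$

Then $\deg F_j\le j$. Under the substitution $Y_a=X^{-\mu_a}$ we have $p_*=X^d\sigma$, and induction gives $\delta^jX=X^{1+j(d-1)}F_j$.

We have $F_1=\lambda_0$. For $j\ge2$, the recurrence gives

$$F_j\in(-\lambda_0)^{j-1}\lambda_{j-1}+\mathbb C[\lambda_0,\dots,\lambda_{j-2}].$$

The linear parts of $\lambda_0,\dots,\lambda_{T-1}$ have the invertible Vandermonde coefficient matrix $(\mu_a^i)$. Hence $F_1,\dots,F_T$ generate the field $\mathbb C(Y_1,\dots,Y_T)$ and are algebraically independent.

The products $F^\alpha=\prod_jF_j^{\alpha_j}$, for $\alpha\in\Lambda$, are therefore linearly independent, and they have degree less than $T^4$. By uniqueness of expansions in base $T^4$, the substitution $Y_a=X^{-\mu_a}$ is injective on polynomials of such degree. It produces only exponents in $(-T^{4T},0]$.

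So the polynomials $Q_\alpha=X^\Delta F^\alpha$ are independent, and all their terms have degree greater than $\Delta-T^{4T}\ge\Delta-d/2$. Thus $p_*$ is good.

*Good polynomials force the bound.* Let $V$ be the closed space of a quadratization, and write $L=L_0$. Then $L^jx_i\in V^{j+1}$. The operator $L$ raises degrees by at most $d-1$, and $\deg c_i\le d/2$. By induction,

$$\deg\big(L^jx_i-(\delta^jX)(x_i)\big)\le1+j(d-1)-d/2,\qquad 1\le i\le n.$$

For $\alpha\in\Lambda$, the element $\prod_j(L^jx_i)^{\alpha_j}$ of $V^k$ therefore differs from $Q_\alpha(x_i)$ by terms of degree at most $\Delta-d/2$.

Since $p$ is good, Gaussian elimination yields $|\Lambda|$ elements of $V^k$ whose top homogeneous parts are distinct powers of $x_i$. Choose one such element for each $i\le n$ and multiply them. The $|\Lambda|^n$ products lie in $V^{kn}$. Their top homogeneous parts are distinct monomials, so they are linearly independent.

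Put $m=N+\ell\ge n$. Since $\dim V\le m+1$ and $k+1\le T^4$,

$$T^{(2T-7)n}\le\dim V^{kn}\le\binom{m+kn}{m}\le\big(\mathrm e\,(1+k)\big)^m\le T^{5m}.$$

This proves the inequality. The largest admissible $T$ is $\Theta(\log d/\log\log d)$. ∎

**Remark 5.4.** The proof does not use that the new variables are polynomials. The bound also holds for Laurent, rational or analytic new variables on a nonempty open subset of the state space.

### 5.3. Input-free quadratizations

Consider the forced reaction–diffusion system

$$\dot x_i=p(x_i)+(\mathbf D\mathbf x)_i+\eta_iu,\qquad1\le i\le n,\tag{5.1}$$

with $\deg p=d$. The powers $x_i^2,\dots,x_i^d$ form an input-free quadratization of order $(d-1)n$. Sharing cannot reduce this to $d^{o(1)}$ per node.

**Theorem 5.5.** *Let $p$ be any polynomial of degree $d$, let $\mathbf D$ be any matrix, and let all $\eta_i$ be nonzero. Every input-free quadratization of (5.1) has order*

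$$\ell\ge\Big(\frac{2\sqrt{d+1}}{\mathrm e}-3\Big)n.$$

*Proof.* Let $V$ be spanned by $1,\mathbf x,\mathbf w$. For $v\in V$ we have

$$L_0v+uL_1v\in V^2+uV+\mathbb Cu^2.$$

Comparing powers of $u$ gives $L_0V\subset V^2$ and $L_1V\subset V$. Thus $p(x_i)\in V^2$, and $V^2$ is invariant under $L_1$.

Since $L_1^ap(x_i)=\eta_i^ap^{(a)}(x_i)$, the space $V^2$ contains $1,x_i,\dots,x_i^d$. Multiplying over the nodes gives

$$(d+1)^n\le\dim V^{2n}\le\binom{\ell+3n}{2n}\le\Big(\frac{\mathrm e\,(\ell+3n)}{2n}\Big)^{2n}.$$

Taking $2n$th roots completes the proof. ∎

## 6. Applications

We collect the bounds for scalar reaction–diffusion systems and then consider a model from [5].

### 6.1. Reaction–diffusion systems

For (5.1) with generic $p$, arbitrary $\mathbf D$ and $n\ge d$, the least number of new variables per node satisfies the following bounds. The first three rows concern the unforced system. In the last two, all $\eta_i$ are nonzero.

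| Quadratization | Lower bound | Upper bound |
|---|---|---|
| Monomial | $\Omega(d^{1/2})$ | $d-1$ |
| Dimension-agnostic | $\Omega(d^{1/3})$ | $d-1$ |
| Arbitrary polynomial | $\Omega(\log d/\log\log d)$ | $O(\log^2d)$ |
| With input, $\dot u$ allowed | $\Omega(\log d/\log\log d)$ | $2^{O(\sqrt{\log d})}$ |
| Input-free | $\Omega(d^{1/2})$ | $d-1$ |

The lower bound in the fourth row follows from Theorem 5.3 by setting $u=\dot u=0$.

**Example 6.1** (Failure of additivity). Take $d$ uncoupled copies of a generic equation $\dot x=p(x)$ of degree $d$. Quadratizing each copy optimally uses $\Omega(d^{4/3})$ new variables in total, by Proposition 5.1. Quadratizing them together takes $O(d\log^2d)$, by Corollary 4.3. So the optimal order is not additive, even over systems that do not interact.

### 6.2. Tubular reactor model

The polynomial reactor model in [5, Section 6.1.1] has concentrations $\psi_i$, temperatures $\theta_i$ and one additive input. Its only nonlinear terms are $\psi_if(\theta_i)$ with $f$ cubic.

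Let $f$ instead be any polynomial of degree $d$, the same at every node. Theorem 4.2 applies with $K=n$, $s=1$ and $N=2n$. It gives a quadratization of order $(n+d)\,2^{O(\sqrt{\log d})}$ for a differentiable input, and of order $O((n+d)\log^2d)$ for a fixed constant input.

## 7. Conclusions and outlook

For a fixed number $\nu$ of dependent variables and $n\ge d^\nu$ nodes, sharing reduces the cost of quadratizing an autonomous linearly coupled system to $d^{o(1)}$ per node. For generic families, no dimension-agnostic rule achieves this. With one dependent variable, the worst-case cost per node is bounded above and below by powers of $\log d$.

These results are asymptotic and concern only the dimension. The construction has large constants and does not preserve sparsity, so it offers no advantage at the low degrees typical of current applications.

Several questions remain. First, there is a roughly quadratic gap between $\log d/\log\log d$ and $\log^2d$. Second, we do not know whether a polylogarithmic cost per node is possible for $\nu\ge2$ or in the presence of inputs. Our bound with inputs covers only terms built from univariate polynomials. Third, it would be useful to know how much of the saving survives when the lifted system must be sparse or preserve stability.
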